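\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\begin{document}

\title{A Short Proof of Identification and Inference for Network Formation Games with Misclassified Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the three theorems of \citet{CU} on network formation with misclassified links. The identification theorem is proved as stated, with one argument for both inclusions. The two coverage theorems follow from a single lemma on Wald statistics, once every statistic is written as a function of finitely many averages over agents. No uniform law of large numbers, general theory of extremum estimators, or U-statistic bound is needed. We prove coverage after correcting one constant and stating three conditions that the original proofs use but the original assumptions do not imply. Counterexamples show that the coverage theorems are false as printed.
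\begin{description}
\item Keywords: Misclassification, Network formation models, Two-step estimation, Conservative inference
\item JEL Codes: C12, C13, C31
\end{description}
\end{abstract}

\section{Introduction}

Network surveys miss some links and record others that do not exist. When links are formed strategically, these errors contaminate both the observed choices and the statistics from which agents' beliefs are estimated. \citet{CU}, henceforth CU, address this problem in the incomplete-information game of \citet{Leung}. Their Theorem 1 describes the identified set by a conditional moment equality. Their Theorems 2 and 3 give the asymptotic coverage of two confidence sets built from a single large network. In this paper, we simplify the proofs of all three.

Most of the work in CU concerns coverage. Their argument, the only one we know of, takes fifteen appendix lemmas. It uses a uniform convergence result for random fields \citep{JP}, consistency and normality theorems for extremum estimators \citep{GW}, and a covariance calculation over quadruples of agents.

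Three observations replace this machinery. First, the sample moment and the quasi-likelihood depend on the network only through finitely many averages of independent bounded vectors. Every cross term is therefore a product of two $O_p(n^{-1/2})$ factors. Second, the quasi-maximum likelihood estimator minimizes a finite sum of Kullback--Leibler divergences. One chain of inequalities then gives its $\sqrt n$ rate, with no preliminary consistency argument. Third, the score is a linear transformation of the sample moment, so one expansion serves both confidence sets. The only probabilistic tools are Chebyshev's inequality and Lyapunov's central limit theorem. For identification, we attach the latent variables directly to the observed distribution, which removes the need to rebuild and verify that distribution.

We prove Theorem 1 of CU exactly as stated. We do not prove their Theorems 2 and 3 from the printed assumptions alone, because in that form they are false. We correct one constant and state, as Assumption \ref{A4}, three properties on which the original proofs rely. Appendix \ref{app:examples} shows that Theorem 2 fails if any one of these four repairs is omitted, and also gives a counterexample to the printed Theorem 3. Otherwise the procedures and conclusions are those of CU, and the hypotheses are slightly weaker. In particular, the rank condition in their Theorem 3 is not needed.

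The ingredients of our argument have well-known sources. \citet{Leung}, \citet{RS}, and \citet{Wu} use cell frequencies and conditional independence across agents in network games without misclassification. Treating a two-step estimator as a function of finitely many frequencies is standard in the estimation of games \citep{PS}, and comparing a divergence with a squared distance is the classical approach to multinomial likelihoods \citep{Birch}. Replacing a noisy indicator by an unbiased affine transform goes back at least to \citet{Warner}; \citet{CKY} use products of such transforms for noisy networks. It is also known that a sample covariance is conservative when means are heterogeneous \citep[see, e.g.,][]{KBB}. Our contribution is to show that these elementary devices suffice for the results of CU.

Section \ref{sec:model} sets up the game. Sections \ref{sec:id} and \ref{sec:inf} state the identification and coverage theorems, and Section \ref{sec:concl} concludes. Appendix \ref{app:proofs} contains the proofs, none of which depends on the counterexamples in Appendix \ref{app:examples}.

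\section{Network Formation Game and Misclassification}\label{sec:model}

There are $n$ agents. The attributes $X=\{X_{ij}\}$, with $X_{ij}\in\mathbb R^d$, are public, and agent $i$ privately observes the shocks $\varepsilon_i=(\varepsilon_{ij})_j$. She chooses row $i$ of a directed adjacency matrix $G^\ast$ and receives
\[
\frac1n\sum_{j}G^\ast_{ij}\Big[\Big(G^\ast_{ji},\ \frac1n\sum_{k\ne i}G^\ast_{kj},\ \frac1n\sum_{k\ne i,j}G^\ast_{ki}G^\ast_{kj},\ X_{ij}'\Big)\beta_0+\varepsilon_{ij}\Big].
\]
The researcher sees $X$ and a noisy version $G$ of $G^\ast$. Both matrices have zero diagonal, and we suppress their dependence on $n$. We write $\beta_0=(\beta_1',\beta_2')'$ with $\beta_1\in\mathbb R^3$, and split a generic value $b$ in the same way. The standard normal cdf is $\Phi$. The first three assumptions are those of CU.

\begin{assumption}\label{A1}
(i) The attributes within two disjoint groups of agents are independent.
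(ii) Each $\varepsilon_{ij}$ is standard normal, and $\varepsilon_1,\dots,\varepsilon_n$ are independent.
(iii) The shocks are independent of $X$.
(iv) The $X_{ij}$ have a common distribution whose support $\mathcal X$ has $J<\infty$ points.
\end{assumption}

\begin{assumption}\label{A2}
The network $G^\ast$ comes from a Bayesian Nash equilibrium with choice probabilities $\sigma_n=\sigma_n(X)$. Thus row $i$ is a function of $(X,\varepsilon_i)$ that maximizes agent $i$'s expected utility. The equilibrium is symmetric: relabeling the agents in $X$ relabels the choice probabilities accordingly.
\end{assumption}

The shocks of one agent may be arbitrarily dependent. From now on, except in Section \ref{sec:id} and the proof of Theorem \ref{T1}, probabilities, moments, and stochastic orders are conditional on $(X,\sigma_n)$.

\begin{assumption}\label{A3}
There are $\rho_0,\rho_1\ge0$ with $\rho_0+\rho_1<1$ such that, for all $n$ and all distinct $i,j,k$:
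(i) $G_{ki}$ and $G_{kj}$ are independent given $(G^\ast_{ki},G^\ast_{kj})$;
(ii) $\Pr(G_{ij}\ne G^\ast_{ij}\mid G^\ast_{ij}=s)=\rho_s$ for $s=0,1$.
\end{assumption}

The next assumption is not stated in CU, but their proofs use each part of it.

\begin{assumption}\label{A4}
(i) The rows of $G$ are independent.
(ii) For distinct $i,j,k$, $\Pr(G_{ki}=1\mid G^\ast_{ki},G^\ast_{kj})=\Pr(G_{ki}=1\mid G^\ast_{ki})$.
(iii) The beliefs
\[
\gamma^\ast_{ij}=E\Big(G^\ast_{ji},\ \frac1n\sum_{k\ne i}G^\ast_{kj},\ \frac1n\sum_{k\ne i,j}G^\ast_{ki}G^\ast_{kj}\Big)'
\]
satisfy $\gamma^\ast_{ij}-\gamma^\ast_{kl}=o(n^{-1/4})$ uniformly over $i\ne j$ and $k\ne l$ with $X_{ij}=X_{kl}$.
\end{assumption}

CU use part (i) in proving their Lemmas 6, 8, and 17, and part (ii) in proving their Lemma 2. Both parts hold if links are flipped independently with probabilities $\rho_0$ and $\rho_1$. Part (iii) is weaker than their Lemma 4, which they attribute to symmetry. Symmetry does not imply it for general dyadic attributes (Example \ref{ex:dyadic}), but does imply it when attributes encode agent types.

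\begin{remark}[Agent types]
Suppose that $X_{ij}$ is a one-to-one function of a pair of types $(W_i,W_j)$. If $X_{ij}=X_{kl}$ with $i\ne j$ and $k\ne l$, then some type-preserving permutation sends $(i,j)$ to $(k,l)$. It leaves $X$ unchanged, so by symmetry it preserves the law of $G^\ast$. Hence $\gamma^\ast_{ij}=\gamma^\ast_{kl}$.
\end{remark}

The observed network statistics are
\[
\Gamma_{ij}=\Big(G_{ji},\ \frac1n\sum_kG_{kj},\ \frac1n\sum_kG_{ki}G_{kj},\ \frac1n\sum_k(G_{ki}+G_{kj})\Big)'.
\]
Let $\gamma_{ij}$ be the expectation of this vector after the terms $k\in\{i,j\}$ are deleted from the sums, so that $\gamma_{ij}=E\Gamma_{ij}+O(1/n)$. For $r=(r_0,r_1)$ with $\omega=1-r_0-r_1>0$, put
\[
c(r)=\begin{pmatrix}-r_0/\omega\\-r_0/\omega\\r_0^2/\omega^2\end{pmatrix},
\qquad
C(r)=\begin{pmatrix}1/\omega&0&0&0\\0&1/\omega&0&0\\0&0&1/\omega^2&-r_0/\omega^2\end{pmatrix}.
\]
The third entry of $c(r)$ is the corrected constant.\footnote{The matrix formula in Lemma 2 of CU makes this entry zero, because it gives $E[G_{ki}+G_{kj}]$ the intercept $\rho_0$ instead of $2\rho_0$. The display after that lemma has the right constant. The two versions agree when $r_0=0$.}
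Write $\rho=(\rho_0,\rho_1)$, $Z^\ast_{ij}=(\gamma^{\ast\prime}_{ij},X_{ij}')'$, and $F(u)=\rho_0+(1-\rho_0-\rho_1)\Phi(u)$.

\begin{lemma}\label{L1}
Under Assumptions \ref{A1}--\ref{A3} and \ref{A4}(ii), uniformly over $i\ne j$,
\[
EG_{ij}=F(Z^{\ast\prime}_{ij}\beta_0)
\qquad\text{and}\qquad
c(\rho)+C(\rho)\gamma_{ij}=\gamma^\ast_{ij}+O(1/n).
\]
\end{lemma}

The remainder arises only because the sums have $n-2$ terms. It vanishes if the last two entries of $c$ are multiplied by $(n-2)/n$.

\section{Identification Analysis}\label{sec:id}

The parameter $\theta=(b,r)$ ranges over $\Theta=\mathcal B\times\mathcal R$, where $\mathcal B\subset\mathbb R^{d+3}$ and $\mathcal R\subset\{r:r_0,r_1\ge0,\ r_0+r_1<1\}$. The true value $\theta_0=(\beta_0,\rho)$ lies in $\Theta$. CU place three conditions on $\theta$ and a joint law $P^\ast$ of $(G_{ij},G^\ast_{ij},X_{ij},\gamma_{ij},\gamma^\ast_{ij},\varepsilon_{ij})$.

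\begin{condition}\label{C1}
The shock $\varepsilon_{ij}$ is standard normal and independent of $(X_{ij},\gamma^\ast_{ij})$.
\end{condition}

\begin{condition}\label{C2}
Almost surely, $G^\ast_{ij}=1\{Z^{\ast\prime}_{ij}b+\varepsilon_{ij}\ge0\}$.
\end{condition}

\begin{condition}\label{C3}
Almost surely,
\begin{enumerate}
\item[(i)] $P^\ast(G_{ij}=1\mid X_{ij},\gamma_{ij},\gamma^\ast_{ij})=r_0+(1-r_0-r_1)P^\ast(G^\ast_{ij}=1\mid X_{ij},\gamma^\ast_{ij})$;
\item[(ii)] $\gamma^\ast_{ij}=c(r)+C(r)\gamma_{ij}$.
\end{enumerate}
\end{condition}

\begin{definition}
Let $P$ be a law of $(G_{ij},X_{ij},\gamma_{ij})$. A value $\theta\in\Theta$ belongs to the identified set $\Theta_I(P)$ if Conditions \ref{C1}--\ref{C3} hold for some $P^\ast$ with marginal $P$.
\end{definition}

Define
\[
\Psi(\theta,x,\gamma)=r_0+(1-r_0-r_1)\Phi\big((c(r)+C(r)\gamma)'b_1+x'b_2\big).
\]

\begin{theorem}[CU, Theorem 1]\label{T1}
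For every $P$ and every $\theta\in\Theta$, we have $\theta\in\Theta_I(P)$ if and only if
\begin{equation}\label{moment}
E_P[G_{ij}\mid X_{ij},\gamma_{ij}]=\Psi(\theta,X_{ij},\gamma_{ij})\quad\text{a.s.}
\end{equation}
\end{theorem}

The proof uses neither Assumption \ref{A4} nor the form of $c$ and $C$. It therefore covers the printed constant as well as the corrected one.

\section{Inference}\label{sec:inf}

Call $\{(i,j):X_{ij}=x\}$ the cell of $x\in\mathcal X$. Let $\hat p(x)$ be its share of the $n^2$ pairs, and let the first-stage estimator $\hat\gamma(x)$ be the average of $\Gamma_{ij}$ over it. For vectors $y_1,\dots,y_n$, write
\[
\bar y=\frac1n\sum_ky_k,\qquad S(y)=\frac1n\sum_ky_ky_k'-\bar y\bar y'.
\]
Row $k$ of $G$ enters the analysis through
\begin{align*}
A_k(x)&=\frac1n\sum_j1\{X_{kj}=x\}G_{kj},\\
B_k(x)&=\frac1{n^2\hat p(x)}\sum_{i,j}1\{X_{ij}=x\}\big(n1\{j=k\}G_{ki},\ G_{kj},\ G_{ki}G_{kj},\ G_{ki}+G_{kj}\big)'.
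\end{align*}
The vector $B_k(x)$ is CU's $\hat\psi_{\gamma,k,n}(x)$, and we put $B_k^\dagger=B_k-EB_k$. If $\hat g_x$ denotes the frequency of observed links in cell $x$, then summing over $k$ gives
\begin{equation}\label{averages}
\hat g_x=\bar A(x)/\hat p(x),\qquad\hat\gamma(x)=\bar B(x).
\end{equation}

We now recall the two procedures of CU.\footnote{Some displays in CU have mismatched running indices. We read them as their proofs do.} For a function $f(\theta,x,\gamma)$, let $\nabla f=\partial f/\partial\gamma'$. The symbols $f_{ij}$ and $\hat f_{ij}$ denote its values at $(\theta,X_{ij},\gamma_{ij})$ and $(\theta,X_{ij},\hat\gamma(X_{ij}))$, and likewise for $\nabla f$. Fix $\alpha\in(0,1)$, and let $\chi^2_{m,1-\alpha}$ be the $1-\alpha$ quantile of $\chi^2_m$.

\subsection{Confidence Set from Test Inversion}

With $\zeta_{ij}=(1\{X_{ij}=x\})_{x\in\mathcal X}$, the sample moment, its influence function, and the estimated influence function are
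\begin{align*}
\hat m(\theta)&=\frac1{n^2}\sum_{i,j}(G_{ij}-\hat\Psi_{ij})\zeta_{ij},\\
\psi_k(\theta)&=\frac1n\sum_{j\ne k}(G_{kj}-\Psi_{kj})\zeta_{kj}-\frac1{n^2}\sum_{i,j}\zeta_{ij}\nabla\Psi_{ij}B_k^\dagger(X_{ij}),\\
\hat\psi_k(\theta)&=\frac1n\sum_{j\ne k}G_{kj}\zeta_{kj}-\frac1{n^2}\sum_{i,j}\zeta_{ij}\nabla\hat\Psi_{ij}B_k(X_{ij}).
\end{align*}
The first confidence set is
\[
CI_n(\alpha)=\big\{\theta\in\Theta:\ n\,\hat m(\theta)'S(\hat\psi(\theta))^{-1}\hat m(\theta)\le\chi^2_{J,1-\alpha}\big\}.
\]

\begin{theorem}[CU, Theorem 2, repaired]\label{T2}
Let Assumptions \ref{A1}--\ref{A4} hold. If $\liminf_n\min_x\hat p(x)>0$ and the smallest eigenvalue of $n^{-1}\sum_k\operatorname{Var}\psi_k(\theta_0)$ is bounded away from zero, then
\[
\liminf_{n\to\infty}\Pr(\theta_0\in CI_n(\alpha)\mid X,\sigma_n)\ge1-\alpha.
\]
\end{theorem}

CU impose the eigenvalue bound on each $\operatorname{Var}\psi_k(\theta_0)$, which implies the bound on the average.

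\subsection{Confidence Set from the Quasi-Maximum Likelihood Estimator}

For $r\in\mathcal R$, let $\hat\beta(r)$ maximize over $b\in\mathcal B$ the function
\[
\hat Q(b,r)=\frac1{n^2}\sum_{i,j}\big[G_{ij}\log\hat\Psi_{ij}+(1-G_{ij})\log(1-\hat\Psi_{ij})\big],
\]
and let $\hat H(r)$ be its Hessian in $b$ at $\hat\beta(r)$. Put $v=(\partial\Psi/\partial b)/[\Psi(1-\Psi)]$, $V_1=\nabla v$, and $V_2=\nabla(\Psi v)$. The influence function of the score and its estimate are
\begin{align*}
\psi^Q_k(\theta)&=\frac1n\sum_j(G_{kj}-\Psi_{kj})v_{kj}+\frac1{n^2}\sum_{i,j}\big(E[G_{ij}]V_{1,ij}-V_{2,ij}\big)B_k^\dagger(X_{ij}),\\
\hat\psi^Q_k(\theta)&=\frac1n\sum_j(G_{kj}-\hat\Psi_{kj})\hat v_{kj}+\frac1{n^2}\sum_{i,j}\big(\hat\Psi_{ij}\hat V_{1,ij}-\hat V_{2,ij}\big)B_k(X_{ij}).
\end{align*}
With $\widehat{AV}(r)=\hat H(r)^{-1}S\big(\hat\psi^Q(\hat\beta(r),r)\big)\hat H(r)^{-1}$, the second confidence set is
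\[
\hat{\mathcal C}_n(\alpha)=\bigcup_{r\in\mathcal R}\big\{b\in\mathcal B:\ n(\hat\beta(r)-b)'\widehat{AV}(r)^{-1}(\hat\beta(r)-b)\le\chi^2_{d+3,1-\alpha}\big\}.
\]

\begin{theorem}[CU, Theorem 3, repaired]\label{T3}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $\mathcal B$ be compact with $\beta_0$ in its interior. If $\liminf_n\min_x\hat p(x)>0$ and the smallest eigenvalue of $n^{-1}\sum_kE[\psi^Q_k(\theta_0)\psi^Q_k(\theta_0)']$ is bounded away from zero, then
\[
\liminf_{n\to\infty}\Pr(\beta_0\in\hat{\mathcal C}_n(\alpha)\mid X,\sigma_n)\ge1-\alpha.
\]
\end{theorem}

CU also assume that the vectors $Z^\ast_{ij}$ span $\mathbb R^{d+3}$. The eigenvalue condition already supplies the rank bound that the proof needs, uniformly in $n$. Neither theorem requires the equilibria or the variance matrices to converge.

\section{Conclusion}\label{sec:concl}

With discrete attributes, inference in CU's model is a finite-dimensional problem about averages of independent bounded vectors. One expansion of the sample moment and one lemma on Wald statistics give the coverage of both confidence sets. The argument also makes explicit two requirements that matter in applications: reporting errors should be independent across respondents, and pairs with the same recorded attributes should have nearly the same beliefs.

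\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{L1}}

Agent $i$'s utility is linear in her own row. The network statistics in the coefficient of $G^\ast_{ij}$ involve only other rows, which are independent of $\varepsilon_i$. Almost surely, she therefore links to $j$ exactly when $Z^{\ast\prime}_{ij}\beta_0+\varepsilon_{ij}\ge0$. Thus $EG^\ast_{ij}=\Phi(Z^{\ast\prime}_{ij}\beta_0)$, and Assumption \ref{A3}(ii) gives the first claim.

Put $\tilde G_{ij}=(G_{ij}-\rho_0)/(1-\rho_0-\rho_1)$, and take distinct $i,j,k$. By Assumptions \ref{A3} and \ref{A4}(ii), given $(G^\ast_{ki},G^\ast_{kj})$, the variables $\tilde G_{ki}$ and $\tilde G_{kj}$ are independent with means $G^\ast_{ki}$ and $G^\ast_{kj}$. Hence $E\tilde G_{ki}=EG^\ast_{ki}$ and $E[\tilde G_{ki}\tilde G_{kj}]=E[G^\ast_{ki}G^\ast_{kj}]$. Now take expectations in the identity
\[
c(\rho)+C(\rho)\Gamma_{ij}=\Big(\tilde G_{ji},\ \frac1n\sum_k\tilde G_{kj},\ \frac1n\sum_k\tilde G_{ki}\tilde G_{kj}\Big)'.
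\]
The terms $k\in\{i,j\}$ contribute $O(1/n)$ to either side. \qed

\subsection{Proof of Theorem \ref{T1}}

Fix $\theta$. Call $P^\ast$ an extension if it has marginal $P$ and satisfies Conditions \ref{C1}, \ref{C2}, and \ref{C3}(ii). An extension always exists: draw the observables from $P$, add an independent standard normal $\varepsilon_{ij}$, and define $\gamma^\ast_{ij}$ and $G^\ast_{ij}$ by Conditions \ref{C3}(ii) and \ref{C2}.

Under any extension, $\gamma^\ast_{ij}$ is a function of $\gamma_{ij}$, so the left side of Condition \ref{C3}(i) is $E_P[G_{ij}\mid X_{ij},\gamma_{ij}]$. Its right side is $r_0+(1-r_0-r_1)\Phi(Z^{\ast\prime}_{ij}b)=\Psi(\theta,X_{ij},\gamma_{ij})$. An extension therefore satisfies Condition \ref{C3}(i) if and only if \eqref{moment} holds. \qed

\subsection{Proof of Theorem \ref{T2}}

\begin{lemma}\label{L2}
For each $n$, let $a_1,\dots,a_n$ be independent random vectors in $\mathbb R^m$, bounded uniformly in $k$ and $n$. Suppose that the smallest eigenvalue of $\Omega_n=n^{-1}\sum_k\operatorname{Var}a_k$ is bounded away from zero. If $T=\bar a-E\bar a+o_p(n^{-1/2})$ and $\max_k\|\hat a_k-a_k\|=o_p(1)$, then $S(\hat a)$ is invertible with probability tending to one, and
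\[
\liminf_{n\to\infty}\Pr\big(nT'S(\hat a)^{-1}T\le\chi^2_{m,1-\alpha}\big)\ge1-\alpha.
\]
\end{lemma}

\begin{proof}
Lyapunov's theorem, applied to each linear combination, gives $\sqrt n\,\Omega_n^{-1/2}T\to_dN(0,I_m)$. In particular, $\sqrt n\,T=O_p(1)$. Let $\mu_k=Ea_k$. By boundedness and Chebyshev's inequality for $\bar a$ and $n^{-1}\sum_ka_ka_k'$,
\[
S(\hat a)=S(a)+o_p(1)=\Omega_n+S(\mu)+o_p(1).
\]
Since $S(\mu)$ is positive semidefinite, invertibility follows, and
\[
nT'S(\hat a)^{-1}T=nT'(\Omega_n+S(\mu))^{-1}T+o_p(1)\le nT'\Omega_n^{-1}T+o_p(1).
\]
The last expression converges in distribution to $\chi^2_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Fix $r=\rho$ and put $z(x,\gamma)=((c(\rho)+C(\rho)\gamma)',x')'$. Then $\Psi=F(z'b)$ and $\nabla\Psi=F'(z'b)\,b_1'C(\rho)$. Let $\hat z_x=z(x,\hat\gamma(x))$, $z_x=E\hat z_x$, and $g_x=E\hat g_x$. The vectors $(A_k,B_k)$ are uniformly bounded for large $n$, and they are independent across $k$ by Assumption \ref{A4}(i). So \eqref{averages} and Chebyshev's inequality give
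\begin{equation}\label{conc}
\hat g_x-g_x=O_p(n^{-1/2}),\qquad\hat z_x-z_x=O_p(n^{-1/2}).
\end{equation}

Diagonal pairs make up a fraction $O(1/n)$ of each cell. By Lemma \ref{L1}, $z_x$ and $g_x$ are thus within $O(1/n)$ of the averages of $Z^\ast_{ij}$ and $F(Z^{\ast\prime}_{ij}\beta_0)$ over the off-diagonal pairs of cell $x$. For these pairs, Assumption \ref{A4}(iii) gives $Z^\ast_{ij}-z_x=o(n^{-1/4})$ uniformly. Expand $F$ around $z_x'\beta_0$. The linear term averages to $O(1/n)$ and the remainder is $o(n^{-1/2})$, so
\begin{equation}\label{center}
g_x=F(z_x'\beta_0)+o(n^{-1/2}).
\end{equation}
Uniformly over the same pairs, Lemma \ref{L1} also gives
\begin{equation}\label{match}
z(x,\gamma_{ij})=z_x+o(1),\qquad\Psi(\theta_0,x,\gamma_{ij})=EG_{ij}+o(1).
\end{equation}

Define independent bounded vectors $a_k\in\mathbb R^J$ by
\[
a_k(x)=A_k(x)-\hat p(x)F'(z_x'\beta_0)\,\beta_1'C(\rho)B_k(x).
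\]
Coordinate $x$ of $\hat m(\theta_0)$ is $\hat p(x)[\hat g_x-F(\hat z_x'\beta_0)]$. Expanding $F$ again and using \eqref{averages}--\eqref{center},
\begin{equation}\label{linear}
\hat m(\theta_0)=\bar a-E\bar a+o_p(n^{-1/2}).
\end{equation}
The vector $\hat\psi_k(\theta_0)$ is $a_k$ with $\hat z_x$ in place of $z_x$, so $\max_k\|\hat\psi_k(\theta_0)-a_k\|=o_p(1)$. By \eqref{match}, $\psi_k(\theta_0)=a_k-Ea_k+o(1)$, uniformly in $k$ and in the realization of $G$. The eigenvalue condition therefore passes to $\Omega_n=n^{-1}\sum_k\operatorname{Var}a_k$. Apply Lemma \ref{L2} with $T=\hat m(\theta_0)$.
\end{proof}

\begin{remark}
Lemma 11 of CU asserts that $S(\hat\psi(\theta_0))$ is consistent for the conditional variance. This omits $S(\mu)$, which need not vanish when agents have different types. Coverage requires only that $S(\mu)$ be positive semidefinite.
\end{remark}

\subsection{Proof of Theorem \ref{T3}}

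It suffices to treat the member $r=\rho$ of the union, so we drop $r$ from the notation. Equations \eqref{conc}--\eqref{linear} remain available, since they did not use the eigenvalue condition. For $b$ in the convex hull of $\mathcal B$, all indices $z'b$ below lie in a fixed compact interval. There $F$, $1-F$, and $F'$ are bounded away from zero, and $\lambda=F'/[F(1-F)]$ is smooth and positive. By the definition of $v$ and the product rule,
\begin{equation}\label{product}
v=\lambda(z'b)\,z,\qquad\Psi V_1-V_2=-v\,\nabla\Psi.
\end{equation}
Let $\Lambda$ and $\hat\Lambda(b)$ be the $(d+3)\times J$ matrices with columns $\lambda(z_x'\beta_0)z_x$ and $\lambda(\hat z_x'b)\hat z_x$.

\paragraph{Step 1: rank.}
By \eqref{match} and \eqref{product}, $\psi^Q_k(\theta_0)=\Lambda(a_k-Ea_k)+o(1)$ uniformly. Hence the smallest eigenvalue of $\Lambda\Omega_n\Lambda'$ is bounded away from zero for large $n$. Since $\Omega_n$ and $\lambda$ are bounded, there is $\kappa>0$ such that, for large $n$,
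\begin{equation}\label{rank}
\sum_x(z_x'u)^2\ge\kappa\|u\|^2\qquad\text{for all }u\in\mathbb R^{d+3}.
\end{equation}

\paragraph{Step 2: rate.}
For $g\in[0,1]$ and $t\in(0,1)$, let
\[
K(g,t)=g\log\frac gt+(1-g)\log\frac{1-g}{1-t}=\int_g^t\frac{s-g}{s(1-s)}\,ds.
\]
The inequalities $s(1-s)\le1/4$ and $\log y\le y-1$ give $2(g-t)^2\le K(g,t)\le(g-t)^2/[t(1-t)]$. Up to a term free of $b$, $-\hat Q(b)$ equals $D(b)=\sum_x\hat p(x)K(\hat g_x,F(\hat z_x'b))$. By \eqref{conc} and \eqref{center}, $\hat g_x-F(\hat z_x'\beta_0)=O_p(n^{-1/2})$. Therefore
\[
2\sum_x\hat p(x)\big[\hat g_x-F(\hat z_x'\hat\beta)\big]^2\le D(\hat\beta)\le D(\beta_0)=O_p(1/n).
\]
Both $F(\hat z_x'\hat\beta)$ and $F(\hat z_x'\beta_0)$ are thus within $O_p(n^{-1/2})$ of $\hat g_x$. As $F'$ is bounded away from zero, $\hat z_x'(\hat\beta-\beta_0)=O_p(n^{-1/2})$. By \eqref{conc} and the boundedness of $\mathcal B$, the same holds with $z_x$ in place of $\hat z_x$. Then \eqref{rank} gives $\hat\beta-\beta_0=O_p(n^{-1/2})$.

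\paragraph{Step 3: coverage.}
The score $\partial\hat Q/\partial b$ equals $\hat\Lambda(b)\hat m(b)$ and has uniformly bounded second derivatives. With probability tending to one, $\hat\beta$ is interior and the score vanishes there. Expanding the score around $\hat\beta$, and then using \eqref{conc} and \eqref{linear}, gives
\[
T:=\hat H(\beta_0-\hat\beta)=\hat\Lambda(\beta_0)\hat m(\beta_0)+O_p(1/n)=\Lambda(\bar a-E\bar a)+o_p(n^{-1/2}).
\]
Because $\hat m(\hat\beta)=o_p(1)$, we have $\hat H=-\sum_x\hat p(x)(\lambda F')(z_x'\beta_0)z_xz_x'+o_p(1)$. By \eqref{rank}, $\hat H$ is invertible with probability tending to one. The Wald statistic at $b=\beta_0$ is then $nT'S(\hat\psi^Q(\hat\beta))^{-1}T$.

Finally, \eqref{product}, \eqref{conc}, and Step 2 show that, uniformly in $k$,
\[
\hat\psi^Q_k(\hat\beta)=\Lambda(a_k-e_k)+o_p(1),\qquad\text{where }e_k(x)=F(z_x'\beta_0)\,\frac1n\sum_j1\{X_{kj}=x\}.
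\]
The vectors $e_k$ are bounded and nonrandom. Apply Lemma \ref{L2} to $\Lambda(a_k-e_k)$, whose average variance is the matrix $\Lambda\Omega_n\Lambda'$ of Step 1. \qed

\section{Counterexamples to the Printed Statements}\label{app:examples}

Each example satisfies Assumptions \ref{A1}--\ref{A3} and omits exactly one of the four repairs. The variables $\eta_i$ are standard normal, $W_i$ and $\xi_i$ are Bernoulli$(1/2)$, and all are independent. When types $W_i$ are used, we condition on a sequence whose type shares tend to $1/2$.

\begin{example}[Without Assumption \ref{A4}(i)]
Let $\varepsilon_{ij}=\eta_i$ and $G_{ij}=G^\ast_{ij}\xi_j$, so that $\rho=(0,1/2)$.

For Theorem \ref{T2}, take $X_{ij}\equiv1$ and $\beta_0=0$, and put $L_k=1\{\eta_k\ge0\}$. Then $\hat\psi_k(\theta_0)=L_k\bar\xi+O(1/n)$, and both $\operatorname{Var}\psi_k(\theta_0)$ and $S(\hat\psi(\theta_0))$ tend to $1/16$. However,
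\[
\sqrt n\,\hat m(\theta_0)=\sqrt n(\bar L\bar\xi-1/4)+o(1)\to_dN(0,1/8).
\]
The test statistic tends to $2\chi^2_1$, so the limiting coverage is below $1-\alpha$.

For Theorem \ref{T3}, take $X_{ij}=2W_i+W_j$, $\beta_0=(0,0,0,1)'$, and $\mathcal R=\{\rho\}$. In cell $2s+t$, $Z^\ast_{ij}$ tends to
\[
\big(\Phi(2t+s),\ h_t,\ h_{\min(s,t)},\ 2s+t\big)',\qquad h_t=\tfrac12[\Phi(t)+\Phi(2+t)].
\]
These four vectors have determinant approximately $-0.036$. Thus CU's rank condition holds for large $n$, and $\Lambda$ has an invertible limit. Put $L_k(s,t)=1\{W_k=s,\ \eta_k\ge-2s-t\}$ and $\Xi_t=n^{-1}\sum_j1\{W_j=t\}\xi_j$. Then $a_k(2s+t)=L_k(s,t)\Xi_t+O(1/n)$, with $\Xi_t\to_p1/4$. So $\Omega_n$ tends to the limiting average variance $\Omega$ of $L_k/4$. This matrix is block diagonal in $s$, and is nonsingular because the thresholds are distinct. The eigenvalue condition follows.

Up to $O(1/n)$, the cell statistics are polynomials in $\bar L$ and $\Xi$. Hence \eqref{conc} and the expansions in Step 3 still hold, and $S(\hat\psi^Q(\hat\beta))=\Lambda\Omega\Lambda'+o_p(1)$. But $\sqrt n(\bar a-E\bar a)\to_dN(0,\Omega+\Omega^+)$, where the fluctuations of $\Xi$ contribute a nonzero positive semidefinite matrix $\Omega^+$. The Wald statistic tends to a weighted sum of four independent $\chi^2_1$ variables, with weights at least one and not all equal to one. Coverage again fails.
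\end{example}

\begin{example}[Without Assumption \ref{A4}(ii)]\label{ex:joint}
Take $X_{ij}\equiv1$, $\beta_0=(0,0,1,0)'$, and $\rho=(0,1/2)$. Generate the rows independently as follows. Agent $k$ draws a fair sign $U_k$. Her shocks are all equal if $U_k=1$ and are independent otherwise. The symmetric link probability $q$ is the fixed point of the contraction $q\mapsto\Phi(\frac{n-2}{2n}(q+q^2))$ on $[0,1]$, and it has a limit in $(0,1)$. Put
\[
\tau=E[U_k\mid G^\ast_{ki}=G^\ast_{kj}=1]=\frac{1-q}{1+q},\qquad\delta=\frac1{4\sqrt n}.
\]
Let $G_{kj}=G^\ast_{kj}R_{kj}$. Given $U_k$, the indicators $R_{kj}$ are independent of the shocks, with mean $1/2+U_k\delta$ and pairwise covariance $-\delta^2(1-\tau^2)$. To construct them for large $n$, draw their sum from a mixture of a binomial law and a law on two adjacent integers with the same mean, and place the ones uniformly. As the mixing weight varies, the covariance ranges from $0$ to $-(1+o(1))/(4n)$.

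Given $G^\ast_{ki}=G^\ast_{kj}=1$, the indicators $R_{ki}$ and $R_{kj}$ are uncorrelated, hence independent, with mean $1/2+\tau\delta$. In the other cases one observed link is zero. Since $E[U_k\mid G^\ast_{kj}=1]=0$, Assumption \ref{A3} holds. The variable $a_k$ is a quadratic in $A_k$ whose leading coefficient has a nonzero limit, and the limit law of $A_k$ has three atoms. So the eigenvalue condition holds.

Now $E[\tilde G_{ki}\tilde G_{kj}]=(1+2\tau\delta)^2E[G^\ast_{ki}G^\ast_{kj}]$, so $\sqrt n\,[g_x-F(z_x'\beta_0)]$ has a nonzero limit. The $a_k$ are identically distributed, so $S(\mu)=0$. The test statistic tends to a noncentral $\chi^2_1$, and the conclusion of Theorem \ref{T2} fails.
\end{example}

\begin{example}[Without Assumption \ref{A4}(iii)]\label{ex:dyadic}
Take $G=G^\ast$, $\varepsilon_{ij}=\eta_i$, $X_{ij}=W_i$, and $\beta_0=(1,0,0,1)'$. In the symmetric equilibrium, type $s$ links to type $t$ with probability $q_{st}$, where $q_{st}=\Phi(q_{ts}+s)$. This system is a contraction, and its solution satisfies $0<q_{0t}<\Phi(1)<q_{1t}$. The coordinate $x=0$ of $\hat m(\theta_0)$ converges in probability to
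\[
\frac12\Big[\frac{\Phi(q_{00})+\Phi(q_{10})}2-\Phi\Big(\frac{q_{00}+q_{10}}2\Big)\Big].
\]
This is negative because $\Phi$ is strictly concave on $(0,\infty)$. As $S(\hat\psi(\theta_0))$ is bounded, the coverage of $CI_n(\alpha)$ tends to zero.

To check the eigenvalue condition, let $W_k=s$ and let $L_t$ indicate that $k$ links to type $t$. Up to centering and $o(1)$, coordinate $x$ of $\psi_k(\theta_0)$ is $\frac12[1\{x=s\}(L_0+L_1)-f_xL_x]$. Here $f_x\in(0,1)$ is the limiting cell average of $\Phi'(Z^{\ast\prime}_{ij}\beta_0)$. This linear map of $(L_0,L_1)$ is triangular and invertible. The covariance matrix of $(L_0,L_1)$ is nonsingular because $q_{s0}\ne q_{s1}$.
\end{example}

\begin{example}[With the printed constant]
Use the game of Example \ref{ex:joint}, but flip links independently with $\rho_0>0$. Assumption \ref{A4} holds, and the same three-atom argument gives the eigenvalue condition. If the third entry of $c$ is set to zero, then
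\[
\hat m(\theta_0)\to_pF(u)-F\Big(u-\frac{\rho_0^2}{(1-\rho_0-\rho_1)^2}\Big)>0,\qquad u=\lim_nZ^{\ast\prime}_{ij}\beta_0.
\]
The coverage of $CI_n(\alpha)$ tends to zero.
\end{example}

\end{document}
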